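\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\vspace{0.2cm}\noindent\underline{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
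\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{In-Context Learning with Softmax Attention:\\ The Optimal Attention Window at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention unit pretrained on regression tasks predicts by averaging the labels in a window around the query. Collins et al.\ (2024) bounded the optimal scale of this window in terms of the task Lipschitzness $L$, the noise variance $\sigma^2$ and the context length $n$, with a gap of at least a factor of two in the exponent. We close this gap. We determine the optimal key-query matrix and its loss up to constant factors for every dimension $d\ge2$, every $n\ge 2$, every $L>0$ and every $\sigma\ge0$, and we compute the leading constants for long contexts. The result covers their affine and ReLU tasks as part of a larger isotropic family. It also shows that adaptation to Lipschitzness stops at low noise, where the random placement of the context tokens sets the window. This happens in three different ways for $d=2$, $d=3$ and $d\ge4$.
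\end{abstract}

\section{Introduction}

A transformer performs \emph{in-context learning (ICL)} when it solves a new task from examples in its prompt, with no change to its weights. Regression prompts \cite{garg} are a standard model of this ability. In this model, Collins, Parulekar, Mokhtari, Sanghavi and Shakkottai \cite{collins} showed that the optimal key-query matrix of a softmax attention unit is, after whitening, a multiple $w^*\mathbf I_d$ of the identity. The unit therefore averages labels over an \emph{attention window} of radius about $1/\sqrt{w^*}$, and the scalar $w^*$ records what it has learned about the tasks.

Their main theorem \cite[Theorem 3.4]{collins} places $w^*$ between two different powers of $\Lambda=nL^2/\sigma^2$, shown in Table \ref{tab}. The ratio of the two bounds grows polynomially, so they do not determine how the window responds when $L$ or $\sigma$ changes. They also exclude noiseless labels. This leaves the following question.
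\begin{quote}\centering
\emph{Exactly which attention window does pretraining select?}
\end{quote}
The answer involves three sources of error: the bias from averaging, the variance of the label noise, and a \emph{design variance}, which arises because the tokens in the window are not balanced around the query.
\begin{quote}\centering
\textbf{Main Claim:} The optimal window follows one sharp power of $nL^2/\sigma^2$ while label noise is the main cost of narrowing it. At low noise it saturates at a scale set by the context length.
\end{quote}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & Affine tasks & ReLU tasks\\
\midrule
Lower bound stated in \cite{collins} & $\Lambda^{\frac1{d+4}}$ & $\Lambda^{\frac1{d+2}}$\\
Upper bound stated in \cite{collins} & $\Lambda^{\frac{2(d+2)}{(d+1)(d+4)}}$ & $\Lambda^{\frac2{d+2}}$\\
\midrule
Exact order, $d\ge4$ & $\min\{\Lambda^{\frac2{d+3}},n^{\frac2{d+1}}\}$ & $\min\{\Lambda^{\frac2{d+2}},n^{\frac2d}\}$\\
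Exact order, $d=3$ & $\min\{\Lambda^{1/3},n^{2/3}\}$ & $\min\{\Lambda^{2/5},n^{4/5}\}$\\
Exact order, $d=2$ & $\min\{\max\{\Lambda^{2/5},\Lambda/n\},n^2\}$ & $\min\{\max\{\Lambda^{1/2},\Lambda/n\},n^2\}$\\
\bottomrule
\end{tabular}
\caption{The optimal scale $w^*$ for $1<\Lambda\le\infty$. The last three rows come from Theorem \ref{thm:main}, which also gives $w^*\asymp\Lambda$ for $\Lambda\le1$. See Remark \ref{rem:compare} on the range of validity of the first row.}
\label{tab}
\end{table}

\noindent\textbf{Outline.} Section \ref{sec:prelim} sets up the model, and the appendices contain all proofs. There are two groups of results.

\noindent\textbf{(1) The optimal window -- Section \ref{sec:main}.} Theorem \ref{thm:main} gives matching upper and lower bounds on $w^*$ and on the optimal loss, uniformly in $(n,L,\sigma)$. Theorem \ref{thm:const} gives the leading constants. The most delicate case is $d=3$, where the design variance does not depend on the window to first order. There we combine a second-order expansion (Lemma \ref{lem:second}) with a sharp inequality that comes from the log-concavity of the softmax (Lemma \ref{lem:logconcave}).

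\noindent\textbf{(2) Downstream tasks -- Section \ref{sec:gen}.} For a unit pretrained on ReLU tasks at a fixed noise level, we double the exponent in the generalization bound of \cite{collins}. We also find the exact asymptotic cost of pretraining with the wrong Lipschitzness (Theorem \ref{thm:gen}).

\noindent\textbf{Notations.} The uniform distribution on $\mathbb S^{d-1}$ is $\cU^d$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $d$ and on the profile $\psi$ of Assumption \ref{ass}, unless stated otherwise. For affine and ReLU tasks they depend only on $d$. For positive sequences, $A\sim A'$ means $A/A'\to1$.

\subsection{Additional Related Work}

Apart from \cite{collins}, the closest work is that of Bruno, Chen, Lin, Polyanskiy and Rigollet \cite{bruno}. They derive limit laws for the weights and output of attention with i.i.d.\ spherical keys along prescribed sequences of scales. They identify $n^{2/(d-1)}$ as the scale at which single keys become visible, and $n^{2/(d+1)}$ as the scale at which fluctuations of the output overtake its drift. The latter is our saturation level for affine tasks with $d\ge4$, and the affine case of Lemma \ref{lem:bulk} is a second-moment counterpart of their subcritical limits. Locating a minimizer of the ICL loss requires, in addition, control of expectations at all scales. For $d=2,3$ the noiseless minimizer is not at their drift/fluctuation crossover.

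The attention unit is a Nadaraya--Watson estimator. For twice differentiable targets and fixed noise, balancing its asymptotic bias and variance is classical (see \cite{dimarzio,garcia} for circular and spherical covariates) and suggests the exponent $2/(d+3)$. That calculation covers neither ReLU kinks nor vanishing noise. A term analogous to our design variance appears in Singer's analysis of graph Laplacians \cite{singer}. In ICL, \cite{chen,he} describe trained softmax attention for linear tasks with Gaussian covariates, and \cite{kim,ching,anato} prove minimax or nearly minimax rates for richer transformer classes.

\section{Preliminaries}\label{sec:prelim}

\para{ICL regression tasks.} Let $d,n\ge2$. The covariates $\bx_1,\dots,\bx_n$ and the query $\bx$ are i.i.d.\ from $\cU^d$. A task $f$ is drawn independently, and the labels are $f(\bx_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d., independent of everything else, with mean zero and variance $\sigma^2\ge0$.

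\para{Pretraining loss.} We use the objective of \cite{collins}. For a key-query matrix $\bM\in\mathbb R^{d\times d}$,
\begin{equation}\tag{ICL}\label{eq:icl}
\cL(\bM)=\E\Big(\sum_{i=1}^np_i\,(f(\bx_i)+\epsilon_i)-f(\bx)\Big)^2,\qquad
p_i=\frac{e^{\bx_i^\top\bM\bx}}{\sum_{j=1}^ne^{\bx_j^\top\bM\bx}}.
\end{equation}

\para{Whitening.} Suppose instead that the covariates are $\boldsymbol\Sigma^{1/2}\bx_i$ and the tasks are $f(\boldsymbol\Sigma^{-1/2}\,\cdot)$, as in \cite[Appendix B]{collins}. The loss becomes $\cL(\boldsymbol\Sigma^{1/2}\bM\boldsymbol\Sigma^{1/2})$, so our results hold with $w^*\boldsymbol\Sigma^{-1}$ in place of $w^*\mathbf I_d$.

\section{Pretraining Selects a Sharp Window Scale}\label{sec:main}

We begin with the two task distributions of \cite{collins}.

\begin{definition}[Affine and ReLU Tasks]
Draw $\bv$ from $\cU^d$ and $b,l,l_1,l_2$ uniformly from $[-L,L]$, all independently. The affine task is $f(\by)=l\,\bv^\top\by+b$. The ReLU task is $f(\by)=l_1(\bv^\top\by)_++l_2(-\bv^\top\by)_++b$.
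\end{definition}

Our proofs use only the following property.

\begin{assumption}[Isotropic Tasks]\label{ass}
With $\ell=L^2/(3d)>0$, we have $\E_f(f(\by)-f(\bz))^2=\ell\,\psi(1-\by^\top\bz)$ for all $\by,\bz\in\mathbb S^{d-1}$. The profile $\psi$ is nondecreasing and Lipschitz on $[0,2]$, and
\[
\psi(r)=2r-ar^s+o(r^s)\qquad(r\downarrow0),
\]
where either $1<s<2$ and $a>0$, or $s=2$ and $a\ge0$.
\end{assumption}

Let $\Lambda=nL^2/\sigma^2\in(0,\infty]$ and $\tau=\sigma^2/\ell=3dn/\Lambda$. With $t=\bx_1^\top\bx$, define the positive constants
\[
q=\frac{d-1}2,\quad V=\frac{\Gamma(q)}{\Gamma(2q)},\quad
B=a(2^{s-1}-1)\frac{\Gamma(q+s)}{\Gamma(q)}+q^2\one_{s=2},\quad \eta=-\E[t\,\psi(1-t)].
\]
By Lemma \ref{lem:classes}, both task distributions satisfy Assumption \ref{ass}, with
\[
\text{affine: } s=2,\ B=q^2,\ \eta=\frac2d;\qquad
\text{ReLU: } s=\frac32,\ B=\frac{8-4\sqrt2}{3\pi}\,\frac{\Gamma(q+\frac32)}{\Gamma(q)},\ \eta=\frac1d.
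\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. For all $d\ge2$, $n\ge2$, $L>0$ and $\sigma\ge0$, the loss \eqref{eq:icl} attains its minimum over $\mathbb R^{d\times d}$. Every minimizer has the form $\bM^*=w^*\mathbf I_d$ with $w^*\asymp W$, where
\[
W=\begin{cases}
\Lambda&\text{if }\Lambda\le1,\\
\min\{\Lambda^{1/(q+s)},\,n^{1/(q+s-1)}\}&\text{if }\Lambda>1,\ d\ge4,\\
\min\{\Lambda,\,n^2\}^{1/(1+s)}&\text{if }\Lambda>1,\ d=3,\\
\min\{\max\{\Lambda^{1/(q+s)},\,\Lambda/n\},\,n^2\}&\text{if }\Lambda>1,\ d=2.
\end{cases}
\]
The optimal loss satisfies
\begin{equation}\label{eq:optloss}
\frac{\cL(\bM^*)}{L^2}\asymp\Lambda^{-1}+\Lambda^{-s/(q+s)}+
\begin{cases}n^{-s/(q+s-1)}&\text{if }d\ge3,\\ (n\Lambda)^{-1/2}+n^{-2}&\text{if }d=2.\end{cases}
\end{equation}
\end{theorem}

To state the leading constants, define for $w>0$
\begin{equation}\label{eq:phi}
\Phi(w)=\frac B{w^s}+\frac{V\tau w^q}n+
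\begin{cases}qVw^{q-1}/n&\text{if }d\ne3,\\ 11w/(9n^2)&\text{if }d=3.\end{cases}
\end{equation}
The three terms are the squared bias, the noise variance and the design variance, less a constant $1/n$ when $d=3$. The function $\Phi$ is strictly convex in $\log w$. Unless $d=2$ and $\sigma=0$, it diverges at both ends and so has a unique minimizer $\bar w$.

\begin{theorem}\label{thm:const}
Fix $d$ and $\psi$, let $(n,L,\sigma)$ vary along any sequence, and let $\bM^*=w^*\mathbf I_d$ be any minimizers.

\noindent\textbf{(i)} If $\Lambda\to0$, then $w^*\sim\eta\Lambda/6$.

\noindent\textbf{(ii)} Suppose $n\to\infty$ and $\Lambda\to\infty$, where $\Lambda=\infty$ is allowed. If $d=2$, suppose also that $\Lambda=o(n^3)$. Then
\[
w^*\sim\bar w\qquad\text{and}\qquad \frac{\cL(\bM^*)}\ell=\frac{\one_{d=3}}n+(1+o(1))\,\Phi(\bar w).
\]
In particular, as $n\to\infty$,
\[
w^*\sim\begin{cases}
\big(\frac{sB}{3dqV}\,\Lambda\big)^{1/(q+s)}&\text{for fixed }L,\sigma>0\text{ and }d\ge2,\\[2pt]
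\big(\frac{sB}{q(q-1)V}\,n\big)^{1/(q+s-1)}&\text{for }\sigma=0\text{ and }d\ge4,\\[2pt]
\big(\frac{9sB}{11}\,n^2\big)^{1/(1+s)}&\text{for }\sigma=0\text{ and }d=3.
\end{cases}
\]
\end{theorem}

\noindent\textbf{The window detects smoothness as well as Lipschitzness.} Affine and ReLU tasks with the same $L$ have different exponents. Intuitively, a fraction $w^{-1/2}$ of the queries lie within one window of the ReLU kink, and each has squared bias of order $w^{-1}$. This gives $w^{-3/2}$, compared with $w^{-2}$ for affine tasks.

\noindent\textbf{Adaptation stops at low noise.} Let $d\ge4$ and $\sigma^2/L^2=o(n^{-1/(q+s-1)})$. Then $\tau\bar w\to0$, so $w^*$ is asymptotic to its noiseless value, which does not involve $L$. Even at $\sigma=0$, the window contains a polynomially growing number of tokens, of order $n(w^*)^{-q}$.

\begin{remark}[Comparison with the earlier bounds]\label{rem:compare}
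Theorem 3.4 of \cite{collins} is stated for $\sigma^2$ as small as $n^{-d/2}$. Its lower bounds cannot hold on this whole range when $d\ge5$. For ReLU tasks with $L=1$ and $\sigma^2=n^{-d/2}$, it would give $w^*\ge c\sqrt n$, whereas $w^*\asymp n^{2/d}$. The versions in Appendix E of \cite{collins} carry extra hypotheses that exclude this example. Our proofs do not use the estimates of \cite{collins}.
\end{remark}

\section{The Learned Window Governs Generalization}\label{sec:gen}

We now evaluate $\bM^*$ on new tasks, keeping $n$, $\sigma$ and the covariate distribution unchanged.

\begin{theorem}\label{thm:gen}
Let $\bM^*$ minimize \eqref{eq:icl} under Assumption \ref{ass}.

\noindent\textbf{(i)} If $\Lambda>1$, the loss of $\bM^*$ on any $L$-Lipschitz task is at most $CL^2/W$.

\noindent\textbf{(ii)} Fix $L,L',\sigma>0$ and put $\theta=(L'/L)^2$. Let $\cL'$ be the loss with the same $\psi$ and with $L'$ in place of $L$. Then
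\[
\lim_{n\to\infty}\frac{\cL'(\bM^*)}{\min_{\bM}\cL'(\bM)}=\frac{q\theta+s}{(q+s)\,\theta^{q/(q+s)}}.
\]
\end{theorem}

For ReLU pretraining with fixed $L,\sigma>0$ and large $n$, part (i) gives $O(L^2\Lambda^{-2/(d+2)})$. The bound in \cite[Theorem 3.5]{collins} is $O(L^2\Lambda^{-1/(d+2)})$. By the weighted AM--GM inequality, the limit in (ii) exceeds one whenever $L'\ne L$.

\section{Conclusion}

We have determined the order of the optimal attention window in the model of \cite{collins} for all parameter values. The window reflects the Lipschitzness of the tasks only when the labels are noisy enough, and its exponent also reflects their smoothness.

\noindent\textbf{Limitations and Future Work.} \textbf{1.} Outside the regimes of Theorem \ref{thm:const}, for example when $\Lambda\asymp1$ or when $d=2$ and $\Lambda\ge n^3$, we obtain the order of $w^*$ but no leading constant. \textbf{2.} The results hold for every minimizer, but we do not prove uniqueness at finite $n$. \textbf{3.} As in \cite{collins}, the dimension is fixed and the model is one head with value weight one.

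\appendix

\section{Preliminaries}

\begin{lemma}\label{lem:classes}
Affine tasks satisfy Assumption \ref{ass} with $s=2$, $a=0$ and $\eta=2/d$. ReLU tasks satisfy it with $s=3/2$, $a=4\sqrt2/(3\pi)$ and $\eta=1/d$.
\end{lemma}
\begin{proof}
For affine tasks, $\E(f(\by)-f(\bz))^2=\ell\|\by-\bz\|^2$. Hence $\psi(r)=2r$ and $\eta=2\E t^2=2/d$.

For ReLU tasks, let $\vartheta=\arccos(1-r)$ be the angle between $\by$ and $\bz$. The arc-cosine formula \cite{cho} reads $\E(\bv^\top\by)_+(\bv^\top\bz)_+=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/(2\pi d)$. Since $l_1,l_2$ are independent and centered,
\[
\psi(r)=2-\tfrac2\pi\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad\psi'(r)=2(1-\vartheta/\pi)\in[0,2].
\]
Integrating $\vartheta=\sqrt{2r}+O(r^{3/2})$ gives $s$ and $a$. The odd part of $t\mapsto\psi(1-t)$ is $-t$, so $\eta=1/d$.
\end{proof}

Put $r_i=1-\bx_i^\top\bx$ and $r_{ij}=1-\bx_i^\top\bx_j$. These are halved squared distances, so $r_{ij}\le2(r_i+r_j)$. Given $\bx$, write
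\[
\bx_i=(1-r_i)\bx+\sqrt{r_i(2-r_i)}\,\bo_i .
\]
The $\bo_i$ are i.i.d.\ uniform unit vectors in $\bx^\perp$, independent of the $r_i$. Thus
\begin{equation}\label{eq:rij}
\E[r_{ij}\mid r_1,\dots,r_n]=r_i+r_j-r_ir_j\qquad(i\ne j).
\end{equation}
The variable $r_i/2$ is $\mathrm{Beta}(q,q)$, so $r_i$ has density
\begin{equation}\label{eq:density}
\frac{\kappa}{\Gamma(q)}\,r^{q-1}(1-r/2)^{q-1}\quad\text{on }(0,2),\qquad\kappa=\frac{2^{-q}}V.
\end{equation}
This density is $\asymp r^{q-1}$ on $(0,1]$, and its distribution function satisfies $F(r)\asymp r^q$ on $[0,2]$. Since $q\ge\frac12$, every interval of length $\delta$ has probability at most $C\sqrt\delta$.

We set $h=n^{-1/q}$ and $\chi(r)=2r-\psi(r)$. Assumption \ref{ass} gives $\psi(r)\asymp r$ and $|\chi(r)|\le Cr^s$. We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

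\subsection{Rewriting the Loss}

For finite signed measures $\lambda,\zeta$ of total mass zero on the sphere, let
\[
Q(\lambda,\zeta)=-\tfrac12\iint\psi(1-\by^\top\bz)\,d\lambda(\by)\,d\zeta(\bz).
\]
If $\lambda$ has finite support, then $\ell\,Q(\lambda,\lambda)=\E_f(\int f\,d\lambda)^2$. By discretization and continuity of $\psi$, the form $Q$ is positive semidefinite. Taking $\lambda=\sum_ip_i\delta_{\bx_i}-\delta_{\bx}$ gives
\begin{equation}\label{eq:loss}
\frac{\cL(\bM)}\ell=\E\sum_ip_i\psi(r_i)-\frac12\E\sum_{i\ne j}p_ip_j\psi(r_{ij})+\tau\,\E\sum_ip_i^2.
\end{equation}
For $\bM=w\mathbf I_d$ we have $p_i=e^{-wr_i}/\sum_je^{-wr_j}$. In this case we write \eqref{eq:loss} as
\[
\cR(w)=\cS(w)+\tau\cN(w),\qquad\cN(w)=\E\sum_ip_i^2,
\]
and call $\cS$ the signal term. The statements of the next two lemmas are essentially Lemmas B.5 and D.2 of \cite{collins}. We include short proofs, the first by the standard reflection argument.

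\begin{lemma}\label{lem:scalar}
If $\cR$ attains its minimum on $[0,\infty)$, then the minimizers of $\cL$ are exactly the matrices $w^*\mathbf I_d$ with $w^*\in\arg\min_{w\ge0}\cR(w)$.
\end{lemma}
\begin{proof}
Condition on $\bx$ and write $\bM\bx=w\be$ with $w\ge0$ and $\|\be\|=1$, taking $\be=\bx$ if $w=0$. By rotation invariance, the last two terms of \eqref{eq:loss} depend only on $w$. The first is
\[
A(\be)=n\int g(\by^\top\be)\,\psi(1-\by^\top\bx)\,d\cU^d(\by),\qquad g(t)=\E[p_1\mid\bx_1^\top\be=t].
\]
The function $g$ does not depend on $\be$, and is strictly increasing if $w>0$. The reflection exchanging $\be$ and $\bx$ gives
\[
A(\be)-A(\bx)=\frac n2\int\big(g(\by^\top\be)-g(\by^\top\bx)\big)\big(\psi(1-\by^\top\bx)-\psi(1-\by^\top\be)\big)\,d\cU^d(\by).
\]
The integrand is nonnegative, and it is positive near $\by=\be$ if $\be\ne\bx$. Hence $\cL(\bM)\ge\ell\,\E\,\cR(\|\bM\bx\|)\ge\ell\min\cR$. Equality forces $\bM\bx=\|\bM\bx\|\bx$ almost everywhere, and so everywhere. Then $\bM$ is a nonnegative multiple of $\mathbf I_d$.
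\end{proof}

From now on $\bM=w\mathbf I_d$ with $w\ge0$.

\begin{lemma}\label{lem:mono}
The function $\cN$ is nondecreasing, with $\cN(0)=1/n$.
\end{lemma}
\begin{proof}
The function $K(w)=\log\sum_ie^{-wr_i}$ is convex, and $\log\sum_ip_i^2=K(2w)-2K(w)$ has derivative $2K'(2w)-2K'(w)\ge0$.
\end{proof}

Substituting $\psi(r)=2r-\chi(r)$ and using \eqref{eq:rij} splits the signal term as $\cS=\cD+\cB$, where
\begin{equation}\label{eq:split}
\cD(w)=2\,\E\sum_ip_i^2r_i,\qquad
\cB(w)=\E\sum_{i\ne j}p_ip_j\Big(r_ir_j+\frac12\chi(r_{ij})\Big)-\E\sum_ip_i\chi(r_i).
\end{equation}
We call $\cD$ the design variance and $\cB$ the bias term.

\begin{lemma}\label{lem:lower}
For all $n\ge2$ and $w\ge0$, we have $\cS(w)\ge c\,\cD(w)+c\,e^{-4w}$.
\end{lemma}
\begin{proof}
Let $\lambda=\sum_ip_i\delta_{\bx_i}-\delta_\bx$, and let $d\zeta=(\bv^\top\bz)\,d\cU^d(\bz)$ for a unit vector $\bv$. By symmetry, $\int\psi(1-\by^\top\bz)\,\bz\,d\cU^d(\bz)=-\eta\by$. Hence $Q(\lambda,\zeta)=\frac\eta2\bv^\top(\sum_ip_i\bx_i-\bx)$ and $Q(\zeta,\zeta)=\frac\eta{2d}$. Apply Cauchy--Schwarz for $Q$, maximize over $\bv$, and take expectations:
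\[
\cS(w)\ge\frac{\eta d}2\,\E\Big\|\sum_ip_i\bx_i-\bx\Big\|^2=\frac{\eta d}2\Big(\cD(w)+\E\sum_{i\ne j}p_ip_jr_ir_j\Big).
\]
The equality is \eqref{eq:split} for the profile $2r$. To finish, use $p_i\ge e^{-2w}/n$ and $\E r_1r_2=1$.
\end{proof}

\section{Bounds on the Attention Weights}

Let $m=nw^{-q}$, which for $w\ge1$ is the order of the expected number of tokens in the window. Let $u_i=wr_i$.

\begin{lemma}\label{lem:moment}
If $w\ge1$, $m\ge1$ and $k\in\{1,2,4\}$, then $\E[(mp_1)^k\mid r_1,r_2]\le Ce^{-c\sqrt{u_1}}$.
\end{lemma}
\begin{proof}
If $n=2$, then $m$ and $w$ are bounded and the claim is trivial. Otherwise let $v=\max\{1,u_1/2\}\le w$, and let $J$ count the indices $j\ge3$ with $u_j\le v$. Given $r_1,r_2$, the count $J$ is binomial with mean $\mu\ge cmv^q$. If $J\ge\mu/2$, then $mp_1\le me^{v-u_1}/J\le Ce^{-u_1/2}$. The complementary event contributes at most
\[
m^ke^{-\mu/8}\le m^ke^{-c(m+v^q)}\le Ce^{-c\sqrt{u_1}},
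\]
because $mv^q\ge(m+v^q)/2$ and $q\ge\frac12$.
\end{proof}

\begin{lemma}\label{lem:crude}
For all $n\ge2$, $w\ge1$ and $b\in\{1,s\}$,
\[
\E\sum_ip_ir_i^b\le C\max\{w^{-1},h\}^b,\qquad|\cB(w)|\le C\max\{w^{-1},h\}^s,\qquad\cN(w)\le Cw^q/n.
\]
\end{lemma}
\begin{proof}
If $w\le1/h$, then $m\ge1$. Lemma \ref{lem:moment} and $F(r)\le Cr^q$ give
\[
n\E[p_1r_1^b]\le Cw^q\,\E[r_1^be^{-c\sqrt{wr_1}}]\le Cw^{-b},
\]
and likewise $\cN(w)\le C/m$. The derivative of $\sum_ip_ir_i^b$ in $w$ is minus the covariance of $r_i$ and $r_i^b$ under the weights $p_i$, so it is nonpositive. This extends the first bound to $w>1/h$, where the third bound is trivial. Finally, \eqref{eq:split} and $r_ir_j+|\chi(r_{ij})|\le C(r_i^s+r_j^s)$ give $|\cB|\le C\,\E\sum_ip_ir_i^s$.
\end{proof}

\section{The Signal and Noise Terms}

We treat wide, intermediate and narrow windows in turn.

\subsection{Wide Windows}

\begin{lemma}\label{lem:wide}
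Uniformly in $n\ge2$ and $0\le w\le1$,
\[
\cS'(w)=-\Big(1-\frac1n\Big)\eta+O(w),\qquad n\cN'(w)=\Big(1-\frac1n\Big)\frac{2w}d+O(w^2).
\]
\end{lemma}
\begin{proof}
Let $t_i=1-r_i$, with sample mean $\bar t$. Since $p_i'=p_i(t_i-\sum_jp_jt_j)$, the weight $p_i$ and its first three derivatives are $O(1/n)$ on $[0,1]$. Thus $|\cS''|\le C$ and $|\cN'''|\le C/n$. At $w=0$ we have $p_i=1/n$ and $p_i'=(t_i-\bar t)/n$.

The second term of \eqref{eq:loss} is even in $w$, as one sees by replacing every $\bx_i$ with $-\bx_i$. Hence $\cS'(0)=\E[(t_1-\bar t)\psi(1-t_1)]=-(1-1/n)\eta$. Also $\cN=1/n+\E\sum_i(p_i-1/n)^2$, so $\cN'(0)=0$ and $\cN''(0)=2(n-1)/(dn^2)$.
\end{proof}

\subsection{Intermediate Windows}

\begin{lemma}\label{lem:bulk}
Along any sequence with $w\to\infty$ and $m\to\infty$,
\[
\cN(w)\sim Vw^q/n,\qquad\cD(w)\sim qVw^{q-1}/n,\qquad\cB(w)\sim Bw^{-s}.
\]
\end{lemma}
\begin{proof}
Let $\mu_w$ be $w^q/\kappa$ times the law of $u_1$. By \eqref{eq:density}, its density converges pointwise to $u^{q-1}/\Gamma(q)$ and is at most $Cu^{q-1}$ on $(0,w]$. Its mass on $(w,2w]$ is $O(w^q)$. So dominated convergence applies to integrands bounded by a polynomial times $e^{-c\sqrt u}$, with the range $u>w$ contributing $o(1)$. The same holds in two variables.

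The sum $\sum_{j\ge3}e^{-u_j}$ therefore has mean $(1+o(1))\kappa m$, and its variance is at most its mean. With $u_1,u_2$ held fixed, it follows that $\kappa mp_i\to e^{-u_i}$ in probability for $i=1,2$. By Lemma \ref{lem:moment} with $k=4$, the convergence also holds in $L^2$. That lemma also supplies the dominating functions below, with Cauchy--Schwarz for the product $p_1p_2$. We obtain
\begin{align*}
\kappa m\,\cN&=\int\E[(\kappa mp_1)^2\mid u_1=u]\,d\mu_w(u)\to\int_0^\infty\frac{e^{-2u}u^{q-1}}{\Gamma(q)}\,du=2^{-q},\\
\kappa mw\,\cD&=\int2u\,\E[(\kappa mp_1)^2\mid u_1=u]\,d\mu_w(u)\to q\,2^{-q}.
\end{align*}
Since $2^{-q}/\kappa=V$, these are the first two claims. Next,
\begin{align*}
w^s\cB={}&\Big(1-\frac1n\Big)\iint\E[(\kappa m)^2p_1p_2\mid u_1,u_2]\Big(w^{s-2}u_1u_2+\frac12\E_{\bo}[w^s\chi(r_{12})]\Big)d\mu_w(u_1)\,d\mu_w(u_2)\\
&-\int\E[\kappa mp_1\mid u_1]\,w^s\chi(u_1/w)\,d\mu_w(u_1).
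\end{align*}
Here $|w^s\chi(r_{12})|\le C(u_1+u_2)^s$ and $wr_{12}\to\frac12\|\bz_1-\bz_2\|^2$, where $\bz_i=\sqrt{2u_i}\,\bo_i$. Under the limiting weight $e^{-u}u^{q-1}/\Gamma(q)$, the $u_i$ are independent $\mathrm{Gamma}(q)$ variables. The $\bz_i$ are then independent standard Gaussian vectors in $\bx^\perp$, so $\frac12\|\bz_1-\bz_2\|^2$ has the law of $2u_1$. Consequently
\[
w^s\cB\to q^2\one_{s=2}+\Big(\frac a2\,2^s-a\Big)\frac{\Gamma(q+s)}{\Gamma(q)}=B.\qedhere
\]
\end{proof}

For $d=3$, Lemma \ref{lem:bulk} only says that $\cD\sim1/n$. At low noise the minimizer depends on the next term.

\begin{lemma}\label{lem:second}
Let $d=3$. Along any sequence with $w\to\infty$ and $m\to\infty$,
\[
\cD(w)=\frac1n+\Big(\frac{11}9+o(1)\Big)\frac w{n^2}+O(e^{-w}).
\]
\end{lemma}
\begin{proof}
The $r_i$ are uniform on $[0,2]$. Let $Z=\sum_{j\ge2}e^{-u_j}$. Then
\[
\nu:=\E Z=\frac{(n-1)(1-e^{-2w})}{2w}\sim\frac m2,\qquad\Var Z\sim\frac\nu2,\qquad\E(Z-\nu)^4\le\nu+3\nu^2.
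\]
Condition on $u_1=u$ and put $X=(Z-\nu+e^{-u})/\nu$, so that $(\nu p_1)^2=e^{-2u}(1+X)^{-2}$. Uniformly in $u$,
\[
\E X=e^{-u}/\nu,\qquad\E X^2=(\tfrac12+o(1))/\nu,\qquad\E X^4=O(\nu^{-2}),\qquad\E|X|^3=O(\nu^{-3/2}).
\]
On $\{Z\ge\nu/2\}$ we have $(1+X)^{-2}=1-2X+3X^2+O(|X|^3)$. The complement has probability at most $e^{-\nu/8}$. By Cauchy--Schwarz and Lemma \ref{lem:moment}, it contributes $O(e^{-\nu/16}e^{-c\sqrt u})$ to the expectations of both $(\nu p_1)^2$ and $e^{-2u}(1-2X+3X^2)$. Hence, uniformly in $u$,
\[
\E[(\nu p_1)^2\mid u_1=u]=e^{-2u}+\frac{\frac32e^{-2u}-2e^{-3u}}\nu+o(1/\nu)\,e^{-c\sqrt u}.
\]
Integrating, and using $\frac38-\frac29=\frac{11}{72}$, we get
\begin{align*}
\cD&=\frac n{w^2\nu^2}\int_0^{2w}u\,\E[(\nu p_1)^2\mid u_1=u]\,du\\
&=\frac4n\Big(1+O\big(n^{-1}+e^{-2w}\big)\Big)\Big(\frac14+\frac{11/72+o(1)}\nu+O(e^{-w})\Big).
\end{align*}
The claim follows from $1/\nu\sim2w/n$ and $n^{-2}=o(w/n^2)$.
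\end{proof}

\subsection{Narrow Windows}

For $d=3$ and $\sigma=0$, narrow windows also have loss of order $1/n$. To exclude them we need a lower bound with the exact constant. We use Pr\'ekopa's theorem \cite{prekopa}: integrating a log-concave function on $\mathbb R^k\times\mathbb R^{k'}$ over its second argument gives a log-concave function of the first.

\begin{lemma}\label{lem:logconcave}
Let $d=3$. For all $n\ge2$ and $w\ge0$,
\[
\cD(w)\ge\frac1n+2n\,\E[r_1\Var(p_1\mid r_1)].
\]
\end{lemma}
\begin{proof}
The function $\log p_1=-wr_1-\log\sum_je^{-wr_j}$ is concave in $(r_1,\dots,r_n)$, and this vector is uniform on $[0,2]^n$. By Pr\'ekopa's theorem, $g(r)=\frac n2\E[p_1\mid r_1=r]$ is log-concave on $[0,2]$. It is positive and continuous, and it integrates to $n\E p_1=1$. By the same theorem, its tail $G(r)=\int_r^2g$ is log-concave.

Thus $H=-\log G$ is convex with $H(0)=0$, so $rH'(r)\ge H(r)$. This is the classical passage from increasing failure rate to increasing failure rate average \cite{barlow}. It says that $rg\ge-G\log G$, and therefore
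\[
\int_0^2rg(r)^2\,dr\ge\int_0^1-y\log y\,dy=\frac14.
\]
Now use $\cD=2n\E[r_1p_1^2]=\frac4n\int_0^2rg(r)^2\,dr+2n\E[r_1\Var(p_1\mid r_1)]$.
\end{proof}

Write $\widetilde\cR=\cR-\one_{d=3}/n$. This has the same minimizers as $\cR$.

\begin{lemma}\label{lem:narrow}
For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $n_\varepsilon$ such that $\widetilde\cR(w)\ge c_\varepsilon(\tau+h)$ for all $n\ge n_\varepsilon$, $w\ge\varepsilon/h$ and $\tau\ge0$.
\end{lemma}
\begin{proof}
Take $n$ large. The event $r_1\in[h,2h]$ has probability at least $c/n$. Condition on such a value of $r_1$. Since $nF(h)\asymp1$, with probability at least $c$ three other tokens have $r_j\le h$, and then $p_1\le\frac14$.

Next fix an integer $A\ge4$. With probability at least $c_A>0$, all other tokens have $r_j>Ah$. On this event $r_j-r_1\ge r_j/2$. Conditionally on it, the mean of $\sum_{j\ge2}e^{-w(r_j-r_1)}$ is at most
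\[
2n\sum_{k\ge A}e^{-\varepsilon k/2}F((k+1)h)\le C\sum_{k\ge A}(k+1)^qe^{-\varepsilon k/2}.
\]
Choose $A=A(\varepsilon)$ to make this at most $\frac12$. Markov's inequality then shows that $p_1\ge\frac12$ with probability at least $c_A/2$.

Together, the two events give $\Var(p_1\mid r_1)\ge c_\varepsilon$ for $r_1\in[h,2h]$. Hence
\[
\cN(w)\ge c_\varepsilon,\qquad\cD(w)\ge2n\,\E[r_1\Var(p_1\mid r_1)]\ge c_\varepsilon h.
\]
For $d\ne3$, Lemma \ref{lem:lower} completes the proof. For $d=3$, Lemmas \ref{lem:logconcave} and \ref{lem:crude} give $\cS(w)\ge1/n+c_\varepsilon h-C_\varepsilon h^s$. The last term is negligible because $s>1$.
\end{proof}

The last lemma rules out the hard nearest-neighbor limit for every $n$. When the two nearest tokens almost tie, the gain from averaging them exceeds the cost of using the farther one.

\begin{lemma}\label{lem:ties}
For all $n\ge2$ and $\tau\ge0$, the function $\cR$ attains its minimum on $[0,\infty)$. Every minimizer is at most $Cn^6h^2$, which equals $Cn^2$ when $d=2$.
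\end{lemma}
\begin{proof}
Let $w\ge4n^2$, so that $1/w\le h/4$. Let $I$ be the index of the nearest token, and put $\rho=r_I$ and $\Delta_i=r_i-\rho$. By \eqref{eq:loss}, $\cS(w)=\E\psi(\rho)+T_1-T_2$, where
\[
T_1=\E\sum_ip_i(\psi(r_i)-\psi(\rho))\ge0,\qquad T_2=\frac12\E\sum_{i\ne j}p_ip_j\psi(r_{ij})\ge0.
\]

\textbf{Upper bounds.} Let $\rho_{-i}=\min_{j\ne i}r_j$. It is independent of $r_i$, equals $\rho$ when $i\ne I$, and has mean $\int_0^2(1-F)^{n-1}\le Ch$. Intervals of length $1/w$ have probability at most $Cw^{-1/2}$. Summing over such intervals gives
\[
\E[\one_{i\ne I}\,\Delta_i^b\,e^{-w\Delta_i}\mid\rho_{-i}]\le Cw^{-b-1/2}\qquad(b=0,1).
\]
We have $p_i\le e^{-w\Delta_i}$ and $\psi(r_{ij})\le C\max\{r_i,r_j\}$, and the farther token of a pair is never $I$. Since $\psi$ is Lipschitz, it follows that
\begin{equation}\label{eq:T}
T_1\le Cnw^{-3/2},\qquad T_2\le C\,\E\sum_{i\ne I}p_i(\rho+\Delta_i)\le Cnhw^{-1/2}.
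\end{equation}

\textbf{Lower bound on $T_2$.} Let $\mathcal E$ be the event that some ordered pair $i\ne j$ has $r_i\in[h/4,h/2]$ and $0<r_j-r_i\le1/w$, while all remaining $r_k$ exceed $h$. Different pairs give disjoint events. By \eqref{eq:density} and $F(h)\le\min\{\frac12,C/n\}$,
\[
\mathbb P(\mathcal E)\ge c\,n(n-1)\,h^q\,\frac{h^{q-1}}w\,(1-F(h))^{n-2}\ge\frac c{hw}.
\]
On $\mathcal E$, every weight is at most $1/(1+e^{-1})$, and the tokens with $r_i>1$ have total weight at most $ne^{-w/2}\le\frac12$. If $r_i\le1$, the right side of \eqref{eq:rij} is at least $r_i\ge\rho$. Using $\psi(r)\ge cr$, we find
\[
T_2\ge c\,\E\Big[\one_{\mathcal E}\,\rho\sum_{i:r_i\le1}p_i(1-p_i)\Big]\ge\frac cw.
\]

\textbf{Comparison.} Take $w_0=An^2$ with $A$ a large constant. The bounds on $T_1$ and $T_2$ give $\cS(w_0)\le\E\psi(\rho)-c'n^{-2}$ for some $c'>0$. By \eqref{eq:T}, $\cS(w)\ge\E\psi(\rho)-Cnhw^{-1/2}$. Hence, for a large constant $C'$, every $w>C'n^6h^2$ satisfies $w>w_0$ and $\cS(w)>\cS(w_0)$. Lemma \ref{lem:mono} then gives $\cR(w)>\cR(w_0)$. Since $\cR$ is continuous, the claim follows.
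\end{proof}

\section{Optimizing the Loss}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:const}]
By Lemmas \ref{lem:ties} and \ref{lem:scalar}, minimizers exist and have the form $w^*\mathbf I_d$, where $w^*$ minimizes $\cR$. Since $\tau/n=3d/\Lambda$, Lemma \ref{lem:wide} gives
\begin{equation}\label{eq:deriv}
\frac n{n-1}\cR'(w)=-\eta(1+O(w))+\frac{6w}\Lambda(1+O(w))\qquad(0\le w\le1).
\end{equation}
This is negative for $w\le c\min\{1,\Lambda\}$. Using also $\cS\ge0$ and Lemma \ref{lem:mono}, we always have
\begin{equation}\label{eq:apriori}
w^*\ge c\min\{1,\Lambda\},\qquad\frac{3d}\Lambda\le\frac{3d}\Lambda\,n\cN(w^*)\le\cR(w^*)\le\cR(0)\le\psi(2)+\frac{3d}\Lambda.
\end{equation}

Suppose that a uniform comparison in Theorem \ref{thm:main} fails. Then the corresponding ratio tends to $0$ or $\infty$ along some sequence of parameters and minimizers. Pass to a subsequence on which $n$, $\Lambda$ and $\Lambda/n^3$ converge in $[0,\infty]$. It falls into one of the four cases below. It suffices to prove both comparisons in each case, with constants that may depend on the sequence. Cases 1 and 3 also prove Theorem \ref{thm:const}.

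\medskip\noindent\textbf{Case 1: $\Lambda\to0$.} By \eqref{eq:apriori}, $\cR(w^*)\sim3d/\Lambda$ and $n\cN(w^*)-1\to0$. Lemmas \ref{lem:wide} and \ref{lem:mono} give $n\cN(w)-1\ge c\min\{w,1\}^2$, so $w^*\to0$. Since $w^*>0$, we have $\cR'(w^*)=0$, and \eqref{eq:deriv} yields $w^*\sim\eta\Lambda/6$.

\medskip\noindent\textbf{Case 2: $\Lambda$ is bounded away from zero, and $n$ or $\Lambda$ is bounded.} Both $W$ and the right side of \eqref{eq:optloss} are of order one. By \eqref{eq:apriori}, $w^*$ is bounded away from zero and $\cR(w^*)$ is bounded.

If $n$ is bounded, Lemma \ref{lem:ties} bounds $w^*$. Otherwise $n\to\infty$ and $\Lambda$ is bounded, so $n\cN(w^*)$ is bounded by \eqref{eq:apriori}. If $w^*\to\infty$ on a subsequence, then Lemma \ref{lem:bulk} at $\min\{w^*,h^{-1/2}\}$ and Lemma \ref{lem:mono} would give $n\cN(w^*)\to\infty$. Thus $w^*\asymp1$ in both situations, and Lemma \ref{lem:lower} gives $\cR(w^*)\asymp1$.

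\medskip\noindent\textbf{Case 3: $n,\Lambda\to\infty$, with $\Lambda=o(n^3)$ if $d=2$.} The equation $\Phi'(\bar w)=0$ reads
\begin{equation}\label{eq:stat}
sB\bar w^{-s}=\frac{qV}n\big(\tau\bar w^q+(q-1)\bar w^{q-1}\big)+\one_{d=3}\frac{11\bar w}{9n^2}.
\end{equation}
Sorting its terms by sign gives
\begin{equation}\label{eq:balance}
\begin{aligned}
d\ge4:&\quad\Phi(\bar w)\asymp\bar w^{-s}\asymp\tau\bar w^q/n+\bar w^{q-1}/n,\\
d=3:&\quad\Phi(\bar w)\asymp\bar w^{-s}\asymp\tau\bar w/n+\bar w/n^2,\\
d=2:&\quad\Phi(\bar w)\asymp\bar w^{-s}+\bar w^{-1/2}/n\asymp\tau\bar w^{1/2}/n.
\end{aligned}
\end{equation}
For $d\ge3$ this gives $\bar w\asymp W$. For $d=2$ it gives $\bar w\asymp\max\{\Lambda^{1/(q+s)},\Lambda/n\}$. This is $o(n^2)$ because $s>1$ and $\Lambda=o(n^3)$, so again $\bar w\asymp W$. Substitution shows that $\one_{d=3}/n+\Phi(\bar w)$ has the order stated in \eqref{eq:optloss}.

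In every dimension, $\bar w\to\infty$ and, since $s>1$, $\bar wh\to0$. The middle expressions in \eqref{eq:balance} then show that $\Phi(\bar w)\to0$. The last expressions show that $\Phi(\bar w)=o(\tau+h)$.

The terms of $\Phi$ are nonnegative and $e^{-w}=o(w^{-s})$. So Lemmas \ref{lem:bulk} and \ref{lem:second} give, however $\tau$ varies,
\begin{equation}\label{eq:equiv}
\widetilde\cR(w)\sim\Phi(w)\qquad\text{whenever }w\to\infty\text{ and }wh\to0.
\end{equation}
Hence $\widetilde\cR(w^*)\le\widetilde\cR(\bar w)\sim\Phi(\bar w)$. Since $\Phi(\bar w)\to0$, Lemma \ref{lem:lower} forces $w^*\to\infty$. Since $\Phi(\bar w)=o(\tau+h)$, Lemma \ref{lem:narrow} forces $w^*h\to0$. Thus \eqref{eq:equiv} applies to $w^*$ too. As $\Phi(w^*)\ge\Phi(\bar w)$, we conclude that
\[
\widetilde\cR(w^*)\sim\Phi(w^*)\sim\Phi(\bar w).
\]

It remains to deduce $w^*\sim\bar w$. Write $\Phi(\bar we^y)/\Phi(\bar w)=\sum_j\pi_je^{\gamma_jy}$, where the $\gamma_j$ are the fixed nonzero exponents in \eqref{eq:phi}. Here $\pi_j\ge0$ and $\sum_j\pi_j=1$, and stationarity gives $\sum_j\pi_j\gamma_j=0$. Therefore
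\[
\frac{\Phi(\bar we^y)}{\Phi(\bar w)}-1\ge\min_j\big(e^{\gamma_jy}-1-\gamma_jy\big).
\]
The right side tends to zero only if $y\to0$. Taking $y=\log(w^*/\bar w)$ proves $w^*\sim\bar w$. The explicit formulas in Theorem \ref{thm:const} follow from \eqref{eq:stat}.

\medskip\noindent\textbf{Case 4: $d=2$, $n\to\infty$, and $\Lambda/n^3$ is bounded away from zero.} Here $W\asymp n^2$, $\tau=O(n^{-2})$, and the right side of \eqref{eq:optloss} is of order $n^{-2}$. By \eqref{eq:loss} and Lemma \ref{lem:crude},
\[
\cR(w^*)\le\cR(n^2)\le Cn^{-2}+\tau=O(n^{-2}).
\]
Lemma \ref{lem:lower} forces $w^*\to\infty$. If $w^*=o(n^2)$ on a subsequence, Lemmas \ref{lem:lower} and \ref{lem:bulk} would give $n^2\cR(w^*)\ge cn/\sqrt{w^*}\to\infty$, a contradiction. With Lemma \ref{lem:ties}, this shows that $w^*\asymp n^2$. Lemma \ref{lem:narrow} then gives $\cR(w^*)\asymp n^{-2}$.
\end{proof}

\subsection{Generalization Bounds}

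\begin{proof}[Proof of Theorem \ref{thm:gen}]
(i) For $\Lambda>1$ we have $1\le W\le\min\{\Lambda^{1/(q+1)},1/h\}$. When $d=2$, this uses $\min\{\Lambda/n,n^2\}\le\Lambda^{2/3}$. By Jensen's inequality, the loss on an $L$-Lipschitz task is at most
\[
2L^2\,\E\sum_ip_ir_i+\sigma^2\cN(w^*)\le CL^2\Big(\frac1W+\frac{W^q}\Lambda\Big)\le\frac{2CL^2}W.
\]
The first inequality follows from $w^*\asymp W$ and Lemma \ref{lem:crude} if $w^*\ge1$. If $w^*<1$, then $W\asymp1$, and it follows from $r_i\le2$ and $\cN(w^*)\le\cN(1)\le C/n$.

(ii) By Theorem \ref{thm:const}, Lemma \ref{lem:bulk} applies at $w^*$. It gives $\cD(w^*)=o((w^*)^{-s})$ and $\tau\cN(w^*)\sim\frac sqB(w^*)^{-s}$. Hence
\[
\cL'(\bM^*)=\ell\big(\theta\,\cS(w^*)+\tau\cN(w^*)\big)\sim\ell B(w^*)^{-s}(\theta+s/q).
\]
By Theorem \ref{thm:const} again, an optimal scale $w'$ for $\cL'$ satisfies $w'\sim\theta^{1/(q+s)}w^*$. The same computation gives $\min\cL'\sim\theta\ell B(w')^{-s}(1+s/q)$. Dividing the two expressions proves the claim.
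\end{proof}

\end{document}
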